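# Sharp Inner Product Bounds for Hierarchical Feature Hashing on Every Taxonomy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hierarchical feature hashing compresses an input-label pair by hashing the input at each node on the label's path in a taxonomy. We determine, up to absolute constants, the worst-case error with which it preserves inner products for all pairs of labels at once. The result covers every taxonomy and allows different $\ell_\infty$ bounds on the two inputs. The lower bound assumes that the failure probability is at most the reciprocal of the depth, and that collisions are not rarer than failures. We also show that, on sufficiently flat inputs, unequal table sizes come close to the smallest dimension of any embedding, linear or not.*

## 1. Introduction

A linear classifier with $k$ classes and $d$ features has $kd$ parameters, often too many to store. Zhao and Xing [15] proposed to compress it along a class taxonomy of depth $T$. Each node hashes the input into $m$ buckets, and the representation $\Psi(x,y)$ joins the $T$ tables on the path to the label $y$.

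Their main theorem concerns unit vectors $x,x'$ and one pair of labels. It states that $\langle\Psi(x,y),\Psi(x',y')\rangle$ is within $\epsilon$ of $\langle x,x'\rangle$ with probability $1-\delta$, provided that

$$mT\ge \frac{288\log(6/\delta)}{\epsilon^2},\qquad \|x\|_\infty^2\le\frac{3T}{8m\log(6m/\delta)}.\tag{1}$$

This statement needs two corrections. First, the mean is $\langle x,x'\rangle$ times the fraction of the path that the labels share. Second, (1) places no restriction on $x'$ and is insufficient even for $y=y'$ (Section 4.3). It is therefore natural to ask what is true when one input is much flatter than the other. Since a classifier compares all labels, we also ask how the largest error over labels depends on the taxonomy.

In this paper we answer both questions with one formula. The error is the sum of a chaining functional of the taxonomy and an explicit term for overloaded buckets.

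**Notations.** The taxonomy is a rooted tree with levels $\mathcal Y_1,\dots,\mathcal Y_T$, whose $k$ leaves form $\mathcal Y=\mathcal Y_T$. The path to $y$ is $\mathcal P(y)$. The ultrametric $\rho(y,y')=T-|\mathcal P(y)\cap\mathcal P(y')|$ is the hierarchical error of [15]. Put $\rho(y,A)=\min_{z\in A}\rho(y,z)$ and $\rho(y,\emptyset)=T$. We write

$$L=\log(2m),\qquad p=\log(1/\delta),\qquad \bar p=\log(k/\delta),\qquad p_j=4^jp.$$

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and absolute. Throughout, $\delta\le\delta_0$ for a small absolute constant $\delta_0$.

### 1.1. Previous Work

Three lines of work bear on our results.

**Hashing:** Feature hashing was analyzed by Weinberger et al. [14]. For one label, $\Psi$ is the block transform of Kane and Nelson [7], which preserves all norms when $mT\gtrsim p/\epsilon^2$ and $T\asymp p/\epsilon$. The closest results to ours are the tight tradeoffs between dimension and flatness of Freksen, Kamma and Larsen [5] for $T=1$, and of Jagadeesan [6] for general sparsity. The lower bounds in [6] treat a different, non-block distribution. Both papers concern the norm of one vector. Polarization replaces the two $\ell_\infty$ bounds by the larger one, and a union bound over labels ignores the shape of the tree. Each step can lose an unbounded factor (Section 4).

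**Quadratic forms:** Latała [9] gave two-sided estimates for Rademacher quadratic forms. Dai, He, Wang and Zhu [3] proved Bennett-type upper bounds for chaoses with independent sparse entries. Our estimate also uses the fact that each feature occupies exactly one bucket per table. Its decoupling and self-bounding steps are standard; see [2, 8].

**Maxima over trees:** Lyons and Pemantle [11] studied asymptotic speeds of walks indexed by trees. Our functional and our packing argument are modeled on Talagrand's generic chaining and packing trees [13]. The two-sided bounds of Latała and Tkocz [10] require regular moment growth, which hashing errors do not have uniformly in $m$. We give a direct argument instead.

### 1.2. Summary of Contributions

Our contributions are as follows. (1) We bound the error over all label pairs, for every taxonomy and any two $\ell_\infty$ bounds (Theorem 1). (2) We prove a matching lower bound (Theorem 2). To our knowledge, the resulting tradeoff is new even for a single label. (3) We show that unequal table sizes nearly attain the best dimension of any embedding (Theorem 3).

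## 2. Hierarchical Feature Hashing

We use the construction of [15] with fully random hash functions.

**Definition 1.** For each node $u$ and feature $i$, let $h^u(i)\in\{1,\dots,m\}$ and $\xi^u(i)\in\{\pm1\}$ be uniform, all independent. For $\mathcal P(y)=\{u_1,\dots,u_T\}$, put

$$\Phi_r(x,u)=\sum_{i:h^u(i)=r}\xi^u(i)x_i,\qquad \Psi(x,y)=\frac1{\sqrt T}\big(\Phi(x,u_1),\dots,\Phi(x,u_T)\big).$$

**Definition 2.** The error on a pair of inputs is

$$\mathrm{Err}(x,x')=\max_{y,y'\in\mathcal Y}\Big|\langle\Psi(x,y),\Psi(x',y')\rangle-\Big(1-\frac{\rho(y,y')}T\Big)\langle x,x'\rangle\Big|.$$

Let $\mathcal X_\alpha=\{x\in\mathbb R^d:\|x\|_2\le1,\ \|x\|_\infty\le\alpha\}$. For $\alpha,\beta\in(0,1]$, let $\epsilon^*$ be the least $\epsilon$ such that $\mathbb P(\mathrm{Err}(x,x')>\epsilon)\le\delta$ for all $d$, $x\in\mathcal X_\alpha$ and $x'\in\mathcal X_\beta$.

To describe $\epsilon^*$, define for $q,\nu>0$

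$$B(q,\nu)=\frac{q\nu}{\log(1+\nu\sqrt{mq})},\qquad g_\nu(q)=\min\Big\{B(q,\nu),\sqrt{q/L}\Big\},$$

$$b(q,n)=\frac{q\alpha\beta}{\log(1+\alpha\beta\sqrt{mq/n})},\qquad G(q)=g_\alpha(q)\,g_\beta(q),$$

with $b(q,0)=0$. At failure probability $e^{-q}$, the term $b(q,n)$ measures scattered collisions on $n$ levels, and $G(q)$ measures one overloaded bucket.

**Definition 3.** The complexity of the taxonomy is

$$\Gamma=\min_{(A_j)}\ \max_{y\in\mathcal Y}\ \sum_{j\ge0}b\big(p_j,\rho(y,A_j)\big),$$

where $A_0=\emptyset$, and $A_j\subseteq\mathcal Y$ with $|A_j|\le e^{p_j}$ for $j\ge1$.

The function $z/\log(1+z)$ is increasing and at least $1$. Together with $L\le m$, this gives the following facts, which we use freely.

- Each of $B,g_\nu,b$ is nondecreasing in $q$ after division by $\sqrt q$, and nonincreasing after division by $q$.
- Both $B$ and $g_\nu$ are nondecreasing in $\nu$, and nonincreasing after division by $\nu$. Both are at least $\sqrt{q/m}$.
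- We have $b(q,n)=\sqrt n\,B(q,\alpha\beta/\sqrt n)=nB(q/n,\alpha\beta)$. This is nondecreasing and subadditive in $n$.
- We have $B(q,\sqrt{L/q})\asymp\sqrt{q/L}$ and $B(q,1)\lesssim\max\{1,q/L\}$.

## 3. Analysis

We prove the upper bound, then the matching lower bound, and then compare with other embeddings. By symmetry, assume $\alpha\le\beta$.

### 3.1. Preserving Inner Products for All Labels

**Theorem 1.** For every taxonomy and all $m,\alpha,\beta$,

$$\epsilon^*\lesssim\frac{\Gamma+G(\bar p)}T.$$

**Proof.** Three lemmas give a bound for one pair of paths. We then chain over the labels.

**Lemma 1.** Let $u_1,\dots,u_n$ be distinct nodes, fix $w\in(\mathbb R^m)^n$, and put $Y=\sum_t\langle\Phi(x,u_t),w_t\rangle$. Suppose $\|x\|_2,\|w\|_2\le1$ and $\|x\|_\infty\|w\|_\infty\le\nu$. Then for $q,z>0$,

$$\mathbb P(|Y|>z)\le2\exp\big(q-qz/g_\nu(q)\big),$$

and $\|Y\|_{L_q}\le2g_\nu(q)$ for $q\ge1$.

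*Proof.* By independence,

$$\mathbb Ee^{\lambda Y}=\prod_{t,i}\Big(1+\frac1m\sum_r\big(\cosh(\lambda x_iw_{tr})-1\big)\Big).$$

Since $(\cosh s-1)/s^2$ increases for $s>0$, the logarithm of this product is at most

$$\frac{\cosh\lambda\nu-1}{m\nu^2}\le\frac{(e^{\lambda\nu}-1)^2}{m\nu^2}.$$

The right side equals $q$ at $\lambda=q/B(q,\nu)$.

Each factor is also at most $1+(\cosh s-1)/m$, where $s=\lambda|x_i|\|w_t\|_2$. This is at most $e^{s^2/L}$. For $s\ge L$, use $\cosh s\le e^s$. For $s\le L$, use the monotonicity above and $(\cosh L-1)/m=(1-\frac1{2m})^2\le L$. Thus $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/L}$.

Together these give $\mathbb Ee^{qY/g_\nu(q)}\le e^q$. The claims follow from symmetry, Markov's inequality, and $|Y|^q\le(q/e\lambda)^qe^{\lambda|Y|}$. ∎

**Lemma 2.** Let $x'\in\mathcal X_\beta$ and $W=(\Phi(x',v_t))_{t\le n}$ for distinct nodes $v_t$. For $q\ge1$, put $\tau=12\beta+(n/(mq))^{1/4}$. Let $W^\tau$ be $W$ with its entries clipped to $[-\tau,\tau]$. Then

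$$\big\|\,\|W-W^\tau\|_2\big\|_{L_q}\lesssim g_\beta(q).$$

*Proof.* Write $g=g_\beta(q)$, and let $Z$ be one entry of $W$. Put $H(s)=s^2$ on $[0,1]$ and $H(s)=2s-1$ for $s>1$.

For $s=q\min\{z^2/(4g^2),z/(2g)\}$ we have $g_\beta(s)\le z/2$. Lemma 1 with parameter $s$ gives

$$\mathbb P(|Z|>z)\le2e^{-qH(z/g)/4}.$$

For $z\ge12\beta$, Lemma 1 with parameter $1$ and $\nu=z/12$ gives $\mathbb P(|Z|>z)\lesssim(mz^2)^{-6}$. The geometric mean of these bounds is

$$\mathbb P(|Z|>z)\lesssim(mz^2)^{-3}e^{-qH(z/g)/8}\qquad(z\ge\tau).$$

Let $f(z)=\exp\big(\frac q8H((|z|-\tau)_+/g)\big)$. Integrating $f'$ against this tail,

$$\mathbb Ef(Z)-1\lesssim\int_\tau^\infty\frac{qz}{g^2}(mz^2)^{-3}dz\lesssim\frac q{g^2m^3\tau^4}\le\frac q{mn}.$$

The last step uses $g^2\ge q/m$ and $\tau^4\ge n/(mq)$.

The function $f$ is convex. Hence its average over the signs in a bucket is an increasing function of the set of features in that bucket. The indicators $\mathbf 1[h^{v_t}(i)=r]$ are negatively associated [4]. This means, in particular, that for nonnegative increasing functions of disjoint groups of them, the mean of the product is at most the product of the means. Therefore

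$$\mathbb E\prod_{t,r}f(W_{tr})\le(\mathbb Ef(Z))^{mn}\le e^{Cq}.$$

So $\Theta=\sum_{t,r}H((|W_{tr}|-\tau)_+/g)$ satisfies $\|\Theta\|_{L_q}\lesssim1$. Finally, $\|W-W^\tau\|_2\le g(\sqrt\Theta+\Theta)$. ∎

**Lemma 3.** On each of $n$ distinct levels, choose nodes $u_t,v_t$, possibly equal. For $x\in\mathcal X_\alpha$ and $x'\in\mathcal X_\beta$, put

$$S=\sum_{t=1}^n\Big(\langle\Phi(x,u_t),\Phi(x',v_t)\rangle-\mathbf 1[u_t=v_t]\langle x,x'\rangle\Big).$$

Then $\|S\|_{L_q}\lesssim b(q,n)+G(q)$ for $q\ge1$.

*Proof.* Let $I$ be a uniformly random set of features. A term with $u_t=v_t$ equals

$$4\,\mathbb E_I\langle\Phi(x_I,u_t),\Phi(x'_{I^c},u_t)\rangle.$$

For fixed $I$, the two hashes are independent, and the restricted vectors remain in $\mathcal X_\alpha$ and $\mathcal X_\beta$. We treat the levels with $u_t=v_t$ and those with $u_t\ne v_t$ separately. By Minkowski's inequality, it suffices to bound $\langle U,W\rangle$, where $U$ and $W$ are independent hashes of $x$ and $x'$ on $n$ levels.

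Let $D$ be the supremum of $\|\,\|W\|_2\|_{L_{2q}}$ over $x'\in\mathcal X_\beta$. It is finite for fixed $d$. Apply the same decoupling to $\|W\|_2^2-n\|x'\|_2^2$, and then apply Lemma 1 conditionally. This gives $D^2\le n+8g_\beta(q)D$, so $D\le\sqrt n+8g_\beta(q)$.

By Lemmas 1 and 2, $\|\langle U,W-W^\tau\rangle\|_{L_q}\lesssim G(q)$. For the clipped part, apply Lemma 1 conditionally with $w=W^\tau/\max\{\|W\|_2,\sqrt n\}$. We obtain

$$\begin{aligned}\|\langle U,W^\tau\rangle\|_{L_q}&\lesssim\big(\sqrt n+g_\beta(q)\big)\min\{g_\alpha(q),B(q,\alpha\tau/\sqrt n)\}\\&\le\sqrt n\,B(q,\alpha\tau/\sqrt n)+G(q).\end{aligned}$$

Since $\alpha\le\beta$, we have $\alpha\tau/\sqrt n\le13\alpha\beta/\sqrt n+1/\sqrt{mq}$. The first term is therefore $\lesssim b(q,n)+\sqrt{qn/m}\lesssim b(q,n)$. ∎

We return to Theorem 1. Take optimal sets in Definition 3, and let $J\ge1$ be the least index with $e^{p_J}\ge k$. Set $A_J=\mathcal Y$, and replace each $A_j$ by $A_1\cup\dots\cup A_j$. Distances to these sets do not increase, and $|A_j|\le e^{2p_j}$.

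Put $D_j(y,y')=\max\{\rho(y,A_j),\rho(y',A_j)\}$, so that $T=D_0\ge\dots\ge D_J=0$. Split the levels of the pair $(y,y')$ into the segments

$$T-D_j<t\le T-D_{j+1},\qquad 0\le j<J.$$

Suppose segment $j$ is nonempty, and let $z,z'\in A_{j+1}$ be nearest to $y,y'$. On this segment, the paths of $y,y'$ agree with those of $z,z'$. Since $D_{j+1}<D_j$, the ultrametric inequality gives $D_j(z,z')=D_j(y,y')$. So the segment is an initial part of the last $D_j(z,z')$ levels of the pair $(z,z')$.

There are at most $e^{16p_j}$ such pairs. For each, the errors on successive levels are independent and centered. Apply Doob's maximal inequality, Lemma 3 and Markov's inequality with $q=20p_j$. Except with probability $e^{-4p_j}$, the error sum on segment $j$ of every pair $(y,y')$ has absolute value

$$\lesssim b(p_j,\rho(y,A_j))+b(p_j,\rho(y',A_j))+G(p_j).$$

The failure probabilities sum to at most $\delta$. Also $\sum_{j<J}G(p_j)\lesssim G(\bar p)$, because $G(q)/q$ is nondecreasing and $p_{J-1}\le\bar p$. Sum over $j$ and divide by $T$. □

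### 3.2. Error Forced by Collisions

A matching lower bound must exclude extremely large tables. For $k=1$, Chebyshev's inequality gives $\epsilon^*\le\sqrt{2/(mT\delta)}$, whereas $\Gamma$ decays only like $1/\log m$ for fixed $\alpha,\beta$. The restriction below is the analogue of $m<2/(\epsilon^2\delta)$ in [5]. It always holds under the flatness condition in (1).

**Theorem 2.** If $\delta\le1/T$ and $m\alpha^2\beta^2\le T/\delta$, then for every taxonomy

$$\epsilon^*\asymp\frac{\Gamma+G(\bar p)}T.$$

**Proof.** We use only $y=y'$ and *flat pairs*: unit vectors $x,x'$ that are constant on disjoint supports of sizes $K,K'$. The variables $X_u=\langle\Phi(x,u),\Phi(x',u)\rangle$ are then independent, symmetric and identically distributed.

Let $M_u$ be the largest sum of these variables along a path from $u$ down to a leaf. If $\mathbb P(M_{\rm root}\ge z)>\delta$ for an admissible flat pair, then $T\epsilon^*\ge z$. We will prove

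$$T\epsilon^*\gtrsim\alpha\beta,\qquad T\epsilon^*\gtrsim G(\bar p),\qquad T\epsilon^*\ge c\Gamma-C\big(G(\bar p)+\alpha\beta\big).\tag{2}$$

Together with Theorem 1, these imply the result. We need three more lemmas. The first uses a block argument as in [12].

**Lemma 4.** Let $\zeta_1,\dots,\zeta_N$ be independent and symmetric, with $\mathbb P(|\zeta_i|\ge1)\ge\mu/N>0$. For each integer $1\le l\le N$,

$$\mathbb P\Big(\sum_i\zeta_i\ge c\max\{l,\sqrt{\mu l}\}\Big)\ge\big(c\min\{1,\mu/l\}\big)^l.\tag{3}$$

Put $F(q,\mu)=q/\log(1+\sqrt{q/\mu})$. There is an absolute constant $C_1$ such that, whenever $q\ge C_1$ and $F(q,\mu)\ge C_1$,

$$\mathbb P\Big(\sum_i\zeta_i\ge c\min\{F(q,\mu),N\}\Big)\ge e^{-q}.\tag{4}$$

*Proof.* Split the variables into $l$ blocks of size at least $N/(2l)$. In one block, let $Z$ count the variables with $|\zeta_i|\ge1$. Its mean $\lambda$ is at least $\mu/(2l)$, and $\mathbb EZ^2\le\lambda+\lambda^2$. By the Paley–Zygmund inequality, $Z\ge\max\{1,\lambda/2\}$ with probability $\gtrsim\min\{1,\mu/l\}$.

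Given the absolute values, the block sum is a Rademacher sum of variance at least $Z$. It is at least $\sqrt Z/2$ with probability at least $c$, again by Paley–Zygmund. Requiring this in every block proves (3).

For (4), put $\Lambda=\log(e+q/\mu)$ and $l=\min\{N,\lfloor c'q/\Lambda\rfloor\}$. For small $c'$, the right side of (3) is at least $e^{-q}$. For large $C_1$, we have $l\ge1$. If $l=N$ we are done. Otherwise $l\asymp F(q,\mu)$ when $q\ge\mu$, and $\sqrt{\mu l}\asymp F(q,\mu)$ when $q\le\mu$. ∎

**Lemma 5.** Take $K=\lceil\alpha^{-2}\rceil$ and $K'=\lceil\beta^{-2}\rceil$, and let $S_n$ be a sum of $n\ge1$ independent copies of $X_u$. For all $q$ above an absolute constant,

$$\mathbb P\big(S_n\ge c\,b(q,n)-E(q)\big)\ge e^{-q},\qquad E(q)=CG(q)+C\alpha\beta\,\mathbf 1[q\le Cp].$$

*Proof.* Put $m'=\min\{K',m\}$ and $\eta=(Km')^{-1/2}\ge\alpha\beta/2$. Call a bucket *loaded* if $|\Phi_r(x',u)|\ge1/(2\sqrt{m'})$.

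A bucket is loaded with probability $\gtrsim m'/m$. For $K'\le m$, it suffices that the bucket receives exactly one feature of $x'$. For $K'>m$, apply Paley–Zygmund, since the second moment is $1/m$ and the fourth is at most $4/m^2$.

A table has at most $m'$ loaded buckets, so it has $\gtrsim m'$ of them with probability at least $c$. Hence, with probability at least $c$, this happens on at least $cn$ of the $n$ levels. Condition on such hashes of $x'$.

The contributions of the features of $x$ on these levels, divided by $\eta/2$, satisfy Lemma 4 with

$$N\gtrsim nK,\qquad\mu=c\,nKm'/m=c\,n/(m\eta^2).\tag{5}$$

The remaining levels independently have a nonnegative sum with probability at least $1/2$. Note that $\eta F(q/2,\mu)\gtrsim b(q,n)$. Also $\eta N\gtrsim n$, because $m'\le K$.

First suppose $F(q/2,\mu)<C_1$. Since $q$ is large, (5) forces $K'\le m$, and so $\eta\le\alpha\beta$. Thus $b(q,n)\lesssim\alpha\beta$. The hypotheses of the theorem give $\mu\gtrsim\delta^2$, so $F(q/2,\mu)<C_1$ also implies $q\lesssim p$. The threshold in the lemma is then nonpositive, and symmetry suffices.

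Otherwise, (4) with $q/2$ gives $S_n\gtrsim\min\{b(q,n),n\}$ with probability at least $ce^{-q/2}\ge e^{-q}$. It remains to check that

$$b(q,n)\lesssim\min\{b(q,n),n\}+G(q).$$

Put $s=q/n$ and $z=B(s,\alpha\beta)=b(q,n)/n$. We may assume $z>1$. We know that $z\lesssim\max\{1,s/L\}$, which settles the case $s\le L$. If $s>L$, both $g_\alpha(s)$ and $g_\beta(s)$ are at least $\min\{z,\sqrt{s/L}\}\gtrsim\sqrt z$. Hence $G(q)\ge nG(s)\gtrsim b(q,n)$. ∎

The last lemma is deterministic. Let $\mathrm{ht}(u)$ be the number of nodes on a path from $u$ down to a leaf, and write $b_j(u)=b(p_j,\mathrm{ht}(u))$. An *antichain* is a set of nodes none of which descends from another.

Define $V_j(u)=b_j(u)+z_j(u)$ from the leaves upward. Here $z_j(u)$ is the largest value of $\min_{v\in\mathcal A}V_i(v)$ over all $i>j$ and all antichains $\mathcal A$ of descendants of $u$ with $|\mathcal A|\ge e^{p_i/4}$. If there is no such antichain, put $z_j(u)=0$.

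**Lemma 6.** $\Gamma\le2V_0(\mathrm{root})$.

*Proof.* We mark nodes with indices, starting with index $0$ at the root. Suppose $u$ is marked with index $j$. Its descendants $v$ with $V_{j+1}(v)>z_j(u)$ contain no antichain of size at least $e^{p_{j+1}/4}$. We can therefore cover them by a nonempty family of at most $e^{p_{j+1}/4}$ paths from $u$ to leaves. Call the union of these paths the *skeleton* of $u$.

Let $v$ be off the skeleton, with its parent on it. Then $V_{j+1}(v)\le z_j(u)$, while $V_i(v)\to\infty$ as $i\to\infty$. Mark $v$ with an index $i>j$ such that

$$V_i(v)\le z_j(u)<V_{i+1}(v).\tag{6}$$

These nodes $v$ form an antichain, so fewer than $e^{p_{i+1}/4}$ of them receive index $i$. Continue recursively.

Let $N_i$ count the marked nodes of index at most $i$. Then $N_0=1$ and $N_i\le N_{i-1}e^{p_{i+1}/2}$, so $\log N_i\le\frac23p_{i+1}$. Let $A_{i+1}$ consist of the leaves in the skeletons of these nodes. Its size is at most $N_ie^{p_{i+1}/4}\le e^{p_{i+1}}$.

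Fix a leaf $y$. Let $u_0,\dots,u_r$ be the marked nodes on its path, with indices $0=j_0<\dots<j_r$. Then $\rho(y,A_j)\le\mathrm{ht}(u_s)$ for $j_{s-1}<j\le j_s$, and $y\in A_j$ for $j>j_r$. Since $b(4q,n)\ge2b(q,n)$,

$$\sum_jb(p_j,\rho(y,A_j))\le2\sum_sb_{j_s}(u_s)\le2V_0(\mathrm{root}).$$

The last inequality follows by telescoping (6). ∎

We now prove the three bounds in (2).

*First bound.* Repeat the construction of Lemma 5 with $\alpha/C_2$ in place of $\alpha$ and with $n=T$. By (5), $\mu\gtrsim C_2^2\delta$. By (3) with $l=1$, a fixed path has sum $\gtrsim\alpha\beta/C_2$ with probability $\gtrsim\min\{1,C_2^2\delta\}$. This exceeds $\delta$ for a large constant $C_2$ and small $\delta_0$.

*Second bound.* Put $q=\bar p/4$, so that $G(q)\asymp G(\bar p)$. If $g_\alpha(q)\le C_1\alpha$, then also $g_\beta(q)\le C_1\beta$, and the first bound suffices. Otherwise take

$$K=\lceil\max\{\alpha^{-2},q/L\}\rceil,\qquad K'=\lceil\max\{\beta^{-2},q/L\}\rceil.$$

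We have $F(q,K/m)=\sqrt K\,B(q,K^{-1/2})\ge B(q,\alpha)/\alpha\ge C_1$. By (4), any prescribed bucket of $x$ has value

$$\gtrsim\min\{B(q,K^{-1/2}),\sqrt K\}\gtrsim g_\alpha(q)$$

with probability at least $e^{-q}$.

The same argument applies to $x'$ if $F(q,K'/m)\ge C_1$. If not, then $g_\beta(q)\lesssim1/\sqrt{K'}$, and the bucket containing the first feature of $x'$ has absolute value at least $1/\sqrt{K'}$ with probability at least $1/2$.

Thus, with probability at least $e^{-2q}$, one bucket contributes $\gtrsim G(q)$ to $X_u$ in absolute value. Given their absolute values, the bucket contributions have independent symmetric signs. So $\mathbb P(X_u\ge cG(q))\ge e^{-2q}/4$.

Since $ke^{-2q}\ge\sqrt\delta$, this event occurs at some leaf with probability at least $\sqrt\delta/8$. The ancestors of the first such leaf have a nonnegative sum with conditional probability at least $1/2$. Finally, $\sqrt\delta/16>\delta$.

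*Third bound.* Use the pair of Lemma 5. Put $q_j=p_j/16$, and let $\mathcal E_j$ be the sum of $E(q_i)$ over all $i\ge j$ with $q_i\le\bar p$. The terms $G(q_i)$ grow geometrically, and only boundedly many $q_i$ are at most $Cp$. Hence $\mathcal E_0\lesssim G(\bar p)+\alpha\beta$. Fix $c_0$ so that Lemma 5 gives

$$\mathbb P\big(S_n\ge2c_0b(p_j,n)-E(q_j)\big)\ge e^{-q_j}.\tag{7}$$

We show by induction on $\mathrm{ht}(u)$ that, whenever $q_j\le\bar p$,

$$\mathbb P\Big(M_u\ge c_0\big(V_j(u)+b_j(u)\big)-\mathcal E_j\Big)\ge\tfrac14e^{-q_j}.\tag{8}$$

If $z_j(u)=0$, apply (7) to one path. Otherwise let $i$ and $\mathcal A$ attain $z_j(u)$. Then $e^{4q_i}\le|\mathcal A|\le k$, so $q_i\le\bar p$.

Call $v\in\mathcal A$ *good* if the sum from $u$ to the parent of $v$ is at least

$$2c_0b_j(u)-c_0b_i(v)-E(q_j).$$

By (7), subadditivity of $b$, and $2b_j(v)\le b_i(v)$, each $v$ is good with probability at least $e^{-q_j}$. The fraction of good nodes lies in $[0,1]$. It is therefore at least $e^{-q_j}/2$ with probability at least $e^{-q_j}/2$. This step needs no independence between the overlapping paths.

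The subtrees rooted in $\mathcal A$ are independent of each other and of these path sums. Condition on the path sums, and suppose the good fraction is at least $e^{-q_j}/2$. By induction, the expected number of good $v$ satisfying the event in (8) with index $i$ is at least $e^{4q_i-q_j-q_i}/8\ge1$. So one of them does with probability at least $1/2$. For this $v$,

$$M_u\ge2c_0b_j(u)+c_0V_i(v)-\mathcal E_j\ge c_0\big(V_j(u)+b_j(u)\big)-\mathcal E_j.$$

This proves (8). At the root, with $j=0$, the probability is at least $\delta^{1/16}/4>\delta$. Lemma 6 now gives the third bound. □

### 3.3. Comparison with Arbitrary Embeddings

Equal table sizes need not be the best use of memory. We now give level $t$ its own size $m_t$, where $m_t=0$ omits the level.

**Theorem 3.** Let $\epsilon\le1/16$ and $\delta\le\epsilon^5$. Put $a_t=(T-t+1)/T$ and

$$M^*=\epsilon^{-2}\max_{t:\,a_t\ge8\epsilon}a_t^2\log(|\mathcal Y_t|/\delta).$$

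(a) There are $\alpha>0$ and table sizes with $\sum_tm_t\lesssim T+M^*\log^3(1/\epsilon)$ such that $\mathbb P(\mathrm{Err}(x,x')>C\epsilon)\le\delta$ for all $x,x'\in\mathcal X_\alpha$.

(b) Fix $\alpha>0$ and let $d$ be large enough. If a random map $\Psi:\mathbb R^d\times\mathcal Y\to\mathbb R^M$, linear or not, satisfies $\mathbb P(\mathrm{Err}(x,x')>\epsilon)\le\delta$ for all $x,x'\in\mathcal X_\alpha$, then $M\gtrsim M^*/\log(1/\epsilon)$.

**Proof.** For (a), omit the levels with $a_t<8\epsilon$, which costs at most $8\epsilon$. Group the others by the dyadic interval containing $a_t$. There are $J\lesssim\log(1/\epsilon)$ groups.

A group ending at level $t$ has $n\le2a_tT$ levels and at most $|\mathcal Y_t|^2$ pairs of path segments. Put $q=\log(J|\mathcal Y_t|^2/\delta)$, and give its tables size $m=\lceil qa_t^2J^2/(\epsilon^2n)\rceil$. Choose $\alpha$ so that $\alpha\le(mq)^{-1/2}$ in every group. By Lemma 3 and a union bound, except with probability $\delta/J$, the group contributes

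$$\lesssim\frac nT\Big(\sqrt{\frac q{mn}}+\frac q{mn}\Big)\lesssim\frac\epsilon J$$

to the error. Summing the errors and the sizes proves (a).

For (b), we use Alon's theorem [1]: if $N^{-1/2}\le\eta<1/2$, then $N$ unit vectors with pairwise inner products at most $\eta$ in absolute value span a space of dimension $\gtrsim\log N/(\eta^2\log(1/\eta))$.

Take $r=\lfloor\delta^{-1/2}/2\rfloor\ge\epsilon^{-2}$ unit vectors $x_s\in\mathcal X_\alpha$ with disjoint supports. Some outcome of $\Psi$ has error at most $\epsilon$ on all $r^2$ pairs. Let $t$ attain $M^*$. If $|\mathcal Y_t|=1$, apply Alon's theorem with $\eta=2\epsilon$ to the normalized vectors $\Psi(x_s,y)$ for a fixed $y$.

Otherwise, form $\lfloor|\mathcal Y_t|/2\rfloor$ disjoint pairs of nodes on level $t$, with minimal total path length. Their connecting paths are edge-disjoint, since a shared edge would allow a shorter pairing. Extend each pair down to leaves $y,y'$, and consider the vectors $\Psi(x_s,y)-\Psi(x_s,y')$.

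There are $r\lfloor|\mathcal Y_t|/2\rfloor$ such vectors. Their squared norms are at least $2a_t-4\epsilon$, and their pairwise inner products are at most $4\epsilon$ in absolute value. Normalize them and apply Alon's theorem with $\eta=3\epsilon/a_t$. □

## 4. Examples

We evaluate the formula for equal table sizes, under the hypotheses of Theorem 2.

### 4.1. Basic Estimates

Every taxonomy satisfies

$$b(p,T)+b(\bar p,1)\lesssim\Gamma\lesssim b(\bar p,T).\tag{9}$$

To see this, let $J\ge1$ be least with $e^{p_J}\ge k$, so that $p_{J-1}\asymp\bar p$. For the upper bound, take $A_j=\emptyset$ for $j<J$ and $A_j=\mathcal Y$ afterwards. For the lower bound, note that some leaf lies outside $A_{J-1}$.

In particular, for $k\le1/\delta$ the answer is explicit:

$$\epsilon^*\asymp\frac{p\alpha\beta}{T\log(1+\alpha\beta\sqrt{mp/T})}+\frac{g_\alpha(p)g_\beta(p)}T.$$

For $T=1$ and $\alpha=\beta\le\sqrt{L/p}$, these are the terms found for norms in [5].

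### 4.2. Wide Taxonomies

Suppose $|\mathcal Y_{T-1}|\le1/\delta$, with $k$ arbitrary. For $1\le j<J$, let $A_j$ contain one leaf below each node of $\mathcal Y_{T-1}$. This attains the left side of (9).

Let $\alpha,\beta\le(m\bar p)^{-1/2}$ and $\epsilon\le1$. Then $\epsilon^*\lesssim\epsilon$ holds exactly when

$$mT\gtrsim\frac{\log(1/\delta)}{\epsilon^2}+\frac{\log k}{\epsilon^2T}+\frac{\log k}\epsilon.$$

A union bound over labels asks for $mT\gtrsim\epsilon^{-2}\log(k/\delta)$. For large $k$, the saving is a factor of order $\min\{T,1/\epsilon\}$.

### 4.3. One Flat Input

Let $\beta=1$, so that $x'$ is unrestricted as in (1). Suppose $\alpha\le(m\bar p)^{-1/2}$ and $\bar p\ge L$. Then

$$G(\bar p)\asymp\frac{\bar p}{\sqrt{mL}},\qquad\Gamma\lesssim\sqrt{\frac{\bar pT}m}.$$

At dimension $mT\asymp\bar p/\epsilon^2$, the error is therefore $O(\epsilon)$ exactly when

$$T\gtrsim\frac{\log(k/\delta)}{\log(2m)}.$$

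Polarization cannot exploit the flatness of one input alone, and through [7] it asks for $T\asymp\bar p/\epsilon$. The depth required here is smaller by a factor of order $\epsilon^{-1}\log(2m)$.

The same calculation shows that (1) is insufficient. Fix $\epsilon$, take $T=k=1$, and choose the least $m$ allowed by (1). Theorem 2 gives unit vectors satisfying (1) whose error is $\gtrsim\epsilon\sqrt{p/L}$ with probability greater than $\delta$. As $\delta\to0$, this exceeds $\epsilon$ by an unbounded factor.

## 5. Conclusions and Discussions

Under the hypotheses of Theorem 2, the worst-case error of hierarchical feature hashing over all labels has order $(\Gamma+G(\bar p))/T$. The shape of the taxonomy enters only through $\Gamma$, and the two inputs enter through separate flatness bounds.

Some questions remain open. We have not determined the error when $\delta>1/T$ or $m\alpha^2\beta^2>T/\delta$, although Theorem 1 still applies there. Theorem 3 leaves a factor $\log^4(1/\epsilon)$ and an additive $T$ in the dimension, and a constant factor in the accuracy. We have not optimized constants, and our proofs assume fully random hash functions.
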